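\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\peak}{\mathrm{peak}}
\newcommand{\occ}{\mathrm{occ}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\allowdisplaybreaks

\begin{document}

\title{An Exact Characterization of the Stationary Distributions of the
Age of Information and Its Application to Minimum Update Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inoue, Masuyama, Takine, and Tanaka expressed the stationary
distribution of the age of information (AoI) through those of the
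system delay and the peak AoI, for an ergodic system with one source
and a finite update rate. This paper strengthens their theorem to an
exact characterization. We first extend the formula to all stationary
AoI processes with non-decreasing time-stamps, for any number of
sources and with no condition on the update rate. We then prove a
converse. For ergodic finite-rate systems, in which an update may
refresh several sources, we give necessary and sufficient conditions
for a pair of delay and peak distributions to occur, and for a joint
AoI distribution to occur. The least update rate sustaining an
attainable AoI distribution is half the total variation norm of its
derivative along the diagonal. The least per-source rates are given, up
to an arbitrarily small error, by a transport problem. Updates that
refresh one source each suffice for positive smooth densities that
vanish on the boundary of the orthant and have an integrable diagonal
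derivative. For one source, we also determine all ergodic AoI
distributions when the rate may be infinite and when information may be
streamed continuously.
\end{abstract}

\section{Introduction}\label{sec:intro}

An information update system keeps a monitor informed about a changing
source. Samples are time-stamped and sent through a server or a
network, and the monitor shows the newest sample that has reached it.
If $\eta_t$ is the time-stamp on display at time $t$, the age of
information (AoI) is $A_t=t-\eta_t$. Early queueing studies, beginning
with \cite{Kaul}, computed its mean; see \cite{Yates} for a survey.

The whole stationary distribution was found by Inoue, Masuyama, Takine,
and Tanaka \cite{Inoue}. Their main theorem concerns a stationary
ergodic system whose informative packets have rate
$\lambda^\dag\in(0,\infty)$. It states that the AoI has the density
\begin{equation}
a(x)=\lambda^\dag\bigl(D(x)-A_\peak(x)\bigr),
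\label{eq:IMTT}
\end{equation}
where $D$ and $A_\peak$ are the distribution functions of the system
delay and of the AoI just before an update. Table~\ref{table:known}
lists related general formulas. The closest to this paper is that of
Jiang and Miyoshi \cite{Jiang}, who proved (\ref{eq:IMTT}) without
ergodicity and obtained the joint Laplace transform of the ages of
several sources.

\begin{table}[t]
\centering
\caption{Earlier general formulas. All concern systems with a finite
update rate.}
\label{table:known}
\begin{tabular}{lll}
\hline
Reference & Setting & Result\\
\hline
\cite{Inoue} & one source, ergodic & formula (\ref{eq:IMTT})\\
\cite{Champati} & one source, ergodic & violation probability\\
\cite{Kosta} & one source, ergodic & discrete-time analogue of (\ref{eq:IMTT})\\
\cite{Kesidis,Rizk} & one source, stationary & distribution by Palm inversion\\
\cite{Jiang} & $K$ sources, stationary & (\ref{eq:IMTT}) and joint transform\\
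\hline
\end{tabular}
\end{table}

All these results start from a system and compute its AoI distribution.
They do not say which pairs $(D,A_\peak)$ can appear in
(\ref{eq:IMTT}), which AoI distributions can result, or which
distributions are lost by assuming a finite rate. To our knowledge
these questions have not been answered, even for one source. Two
examples, justified in Section~\ref{sec:applications}, indicate what
the answers look like.

\begin{example}\label{ex:MM1}
In the preemptive last-come first-served M/M/1 queue with unit arrival
and service rates, $a(x)=xe^{-x}$ and $\lambda^\dag=1/2$ \cite{Inoue}.
Exactly the same AoI distribution is produced by an ergodic system of
rate $1/e$, and by no system of smaller rate.
\end{example}

\begin{example}\label{ex:densities}
The density $|x-1|$ on $(0,2)$ has the form (\ref{eq:IMTT}), but it
belongs to no ergodic AoI process. The density $1/(2\sqrt{x})$ on
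$(0,1)$ does not have that form, but it belongs to an ergodic AoI
process with finitely many updates in every bounded time interval.
\end{example}

Our results, for $K\ge1$ sources, are as follows.
\begin{itemize}
\item[(A)] Theorem~\ref{thm:formula} extends (\ref{eq:IMTT}) to every
stationary AoI process with non-decreasing time-stamps.
\item[(B)] Theorems~\ref{thm:pairs} and~\ref{thm:laws}, the main
results, give the converse for ergodic finite-rate systems in which an
update may refresh several sources. They characterize the attainable
delay and peak distributions and the attainable joint AoI
distributions, and they give the minimum update rate.
Theorem~\ref{thm:rates} determines the least per-source rates up to an
arbitrarily small error, which cannot be removed in general.
\item[(C)] For $K=1$, Theorem~\ref{thm:single} determines the ergodic
AoI distributions in three classes: all processes, packetized processes
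of any rate, and finite-rate systems.
\item[(D)] For a class of positive smooth densities,
Theorem~\ref{thm:server} obtains the rates in (B) when each update
refreshes one source only, as in the model of \cite{Jiang}.
\end{itemize}

Part (A) is an instance of the rate conservation principle
\cite{Miyazawa}, and its method is not new. Recovering a stationary
process from a balance equation is also a known idea
\cite{Echeverria,Kurtz}, but it does not by itself give an ergodic
process. Without ergodicity, the prescribed distribution need not be
the one observed along a sample path. The main new step is
Lemma~\ref{lem:indec}, which provides an ergodic realization without
changing the prescribed distributions. Its hypothesis is a continuous
counterpart of the strict Hall-type inequalities for non-negative
matrices with given zero pattern and margins \cite{Brualdi}.

Section~\ref{sec:path} derives the extended formula, and
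Section~\ref{sec:converse} proves the converse.
Section~\ref{sec:applications} treats single-source and single-server
systems, and Section~\ref{sec:conclusion} concludes. Three proofs are
given in the appendices.

\section{Sample-Path Analysis without Rate Assumptions}\label{sec:path}

Let $\e=(1,\ldots,1)\in\R^K$ and $\R_+=[0,\infty)$. For vectors,
$x\le y$ and $x<y$ mean that the inequality holds in every coordinate.
The ages form a vector $A_t=t\e-\eta_t\in\R_+^K$, and each coordinate
$\eta_{k,t}$ is assumed non-decreasing and right-continuous in $t$. The
continuous part of a non-decreasing function $\zeta$ is denoted by
$\zeta^c$.

\begin{lemma}\label{lem:path}
Let $\zeta$ be real-valued, non-decreasing, and right-continuous, and
put $B_t=t-\zeta_t$. For every bounded Borel function $f$ and $T>0$,
\begin{equation}
\int_0^T\! f(B_t)\,\dd t=\int_0^T\! f(B_t)\,\dd\zeta^c_t
+\sum_{0<t\le T}\int_{B_t}^{B_{t-}}\! f(u)\,\dd u
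+\int_{B_0}^{B_T}\! f(u)\,\dd u .
\label{eq:path}
\end{equation}
\end{lemma}

\begin{proof}
For continuous $f$, apply the change-of-variable formula for functions
of bounded variation to $F(B_t)$, where $F'=f$. Each term of
(\ref{eq:path}) is the integral of $f$ against a finite signed measure,
so the identity extends to bounded Borel $f$.
\end{proof}

Fix $x\in\R_+^K$ and define
\[
\zeta_{x,t}=\min_k(\eta_{k,t}+x_k),\qquad
\phi_x(v)=\min_k\,(x_k-v_k)^+ .
\]
Then $t-\zeta_{x,t}=\max_k(A_{k,t}-x_k)$, and
Lemma~\ref{lem:path} with $f=\one_{(-\infty,0]}$ gives
\begin{align}
\int_0^T\one_{\{A_t\le x\}}\dd t
&=\int_0^T\one_{\{A_t\le x\}}\dd\zeta^c_{x,t}
+\sum_{0<t\le T}\bigl[\phi_x(A_t)-\phi_x(A_{t-})\bigr]\nonumber\\
&\quad{}+\phi_x(A_0)-\phi_x(A_T).
\label{eq:joint-path}
\end{align}
The difference on the last line is at most $\min_kx_k$ in absolute
value, on every path and for every $T$.

\begin{definition}
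An \emph{AoI process} is a strictly stationary process
$\{A_t\}_{t\in\R}$ with paths as above. Its \emph{AoI distribution}
$\mu$ is the law of $A_0$. It is \emph{packetized} if each
$\eta_{k,\cdot}$ increases only by jumps.
\end{definition}

For an AoI process, define
\[
C(x)=\E\int_0^1\one_{\{A_t\le x\}}\dd\zeta^c_{x,t},\qquad
J(\,\cdot\,)=\E\sum_{0<t\le1:\,A_t\ne A_{t-}}
\one_{\{(A_t,A_{t-})\in\,\cdot\,\}} .
\]
We write $(d,p)$ for a point of $\R^K\times\R^K$. The measure $J$ is
concentrated on
\[
R=\{(d,p):d\le p\}.
\]
It may be infinite, but it is a countable sum of finite measures, so
Tonelli's theorem applies to it.

\begin{definition}\label{def:system}
A \emph{finite-rate system} is a stationary marked point process
$\{(\beta_n,D_n)\}_{n\in\mathbb{Z}}$ of intensity
$\lambda^\dag\in(0,\infty)$, with marks $D_n\in\R_+^K$, such that
\[
Y_n:=\beta_n-\beta_{n-1}>0,\qquad P_n:=D_{n-1}+Y_n\e\ \ge\ D_n .
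\]
Its AoI process is $A_t=D_n+(t-\beta_n)\e$ for
$t\in[\beta_n,\beta_{n+1})$. The system is \emph{ergodic} if the marked
point process is ergodic.
\end{definition}

Thus $P_n$ and $D_n$ are the age vectors just before and just after the
$n$th update. Statements about these sequences refer to the Palm
probability. Let $\nu$ and $\nu'$ be the laws of $D_n$ and $P_n$, with
distribution functions $D(x)$ and $A_\peak(x)$.

For $K=1$, the ergodic finite-rate systems are the general first-in
first-out systems of \cite{Inoue}, with arrival times
$\alpha_n=\beta_n-D_n$. As there, $\alpha_n=\alpha_{n-1}$, that is,
$D_n=P_n$, is permitted. The equality of arrival and departure rates
required there is automatic: $\alpha_n/n$ has an almost sure limit by
the ergodic theorem, and $D_n/n\to0$ in probability.

We use the Palm correspondence \cite[Chapter~1]{Baccelli}. Stationary
marked point processes of intensity $\lambda^\dag$ correspond to
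stationary sequences of marks and positive gaps with mean gap
$1/\lambda^\dag$, and one is ergodic if and only if the other is.
Moreover, for bounded Borel $f$,
\begin{equation}
\E[f(A_0)]=\lambda^\dag\,\E\int_0^{Y_1}f(D_0+u\e)\,\dd u .
\label{eq:Palm}
\end{equation}

\begin{theorem}\label{thm:formula}
\begin{itemize}
\item[(i)] Every AoI process satisfies
\[
\Pr(A_0\le x)=C(x)+\int\bigl[\phi_x(d)-\phi_x(p)\bigr]\dd J,
\qquad x\in\R_+^K,
\]
and $C=0$ if the process is packetized.
\item[(ii)] If $K=1$, then $\mu(\dd x)=\dd C(x)+J(d<x<p)\,\dd x$.
\item[(iii)] Every finite-rate system satisfies
\[
\Pr(A_0\le x)=\lambda^\dag\int_0^\infty
\bigl[D(x-u\e)-A_\peak(x-u\e)\bigr]\dd u .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take expectations in (\ref{eq:joint-path}) with $T=1$. The first two
terms on the right are non-negative, and the remaining difference is
bounded and has mean zero. This gives the formula in (i). The measure
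$\dd\zeta_{x,t}$ is dominated by $\sum_k\dd\eta_{k,t}$, so it is purely
atomic in the packetized case.

For $K=1$ we have $\dd\zeta^c_{x,t}=\dd\eta^c_t$ and
$\phi_x(d)-\phi_x(p)=\int_0^x\one_{\{d<u<p\}}\dd u$, which gives (ii).
In a finite-rate system, $J$ agrees on $\{d\ne p\}$ with $\lambda^\dag$
times the law of $(D_n,P_n)$. Since
$\phi_x(v)=\int_0^\infty\one_{\{v\le x-u\e\}}\dd u$, (iii) follows.
\end{proof}

\begin{remark}
For $K=1$, (iii) is (\ref{eq:IMTT}). For $K\ge2$, it is the
distribution-function counterpart of \cite[Theorem~1]{Jiang}. Since
$(A_{t+t_1},\ldots,A_{t+t_m})$ is again an AoI process, the theorem also
applies to joint distributions at several times.
\end{remark}

\section{The Converse for Finite-Rate Systems}\label{sec:converse}

An \emph{upper set} is a Borel set $U\subset\R^K$ with $U+\R_+^K=U$. We
use Strassen's theorem \cite{Strassen}, \cite[Theorem~1.27]{Villani} in
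the following form. Let $m,m'$ be probability measures on $\R^K$, and
let $\Gamma$ be $\R_+^K$ or $\R_+\e$. Then
\begin{equation}
\max_\gamma\ \gamma(p-d\in\Gamma)
=1-\sup_{F\ \mathrm{compact}}\bigl[m(F)-m'(F+\Gamma)\bigr],
\label{eq:Strassen}
\end{equation}
where $\gamma$ ranges over the couplings of $m$ (the law of $d$) and
$m'$ (the law of $p$).

\subsection{Attainable delay and peak AoI distributions}

Let $L=\{(d,d+y\e):d\in\R_+^K,\ y>0\}$, and regard $y$ as a function on
$L$. The \emph{occupation measure} of a finite measure $\kappa$ on $L$ is
\[
\occ(\kappa)(B)=\int\!\!\int_0^y\one_B(d+u\e)\,\dd u\,\dd\kappa .
\]
Call a finite measure $\gamma$ on $\R^K\times\R^K$
\emph{indecomposable} if, whenever Borel sets $S,S'$ satisfy
$\one_S(d)=\one_{S'}(p)$ $\gamma$-a.e., this common value is
$\gamma$-a.e.\ constant. An indecomposable measure remains so when we add
a measure whose marginals are multiples of its own.

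\begin{lemma}\label{lem:glue}
Let $\kappa$ on $L$ and $\pi$ on $R$ be finite measures with the same
pair of marginals, and let $\int y\,\dd\kappa=1$. There is a finite-rate
system with AoI distribution $\occ(\kappa)$, whose rate $\lambda^\dag$ is
the mass of $\kappa$, and in which $(D_n,P_n)$ has law
$\pi/\lambda^\dag$. It is ergodic if $\kappa+\pi$ is indecomposable, and
in particular if $\pi$ is.
\end{lemma}

\begin{proof}
Since the marginals agree, there is a Markov chain
$\ldots,D_{n-1},P_n,D_n,\ldots$, stationary in $n$, in which
$(D_{n-1},P_n)$ has law $\kappa/\lambda^\dag$ and $(D_n,P_n)$ has law
$\pi/\lambda^\dag$. Define $Y_n$ by $P_n-D_{n-1}=Y_n\e$. Then $Y_n>0$ and
$\E[Y_n]=1/\lambda^\dag$, so the Palm correspondence gives a system with
the stated distributions.

Let $Z$ be the indicator of a shift-invariant event of the chain. It is
almost surely a fixed function of $(P_m,D_m)_{m>n}$, for every $n$. By the
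Markov property, its conditional expectation given the chain up to $D_n$
is $h(D_n)$, with $h$ independent of $n$. The quantity $\E|Z-h(D_n)|$
tends to zero by martingale convergence, and it does not depend on $n$.
Hence $Z=h(D_n)$ a.s. In the same way, $Z=h'(P_n)$ a.s.\ for some $h'$.
The sets $S=\{h=1\}$ and $S'=\{h'=1\}$ therefore satisfy
$\one_S(d)=\one_{S'}(p)$ $(\kappa+\pi)$-a.e. If $\kappa+\pi$ is
indecomposable, $Z$ is a.s.\ constant.
\end{proof}

The choice $\pi=\kappa$ is always possible, but it keeps the age vector
on one line parallel to $\e$ forever. The next lemma supplies a better
choice.

\begin{lemma}\label{lem:indec}
Suppose that probability measures $\nu,\nu'$ on $\R^K$ have a coupling
concentrated on $\{d<p\}$, and that no upper set satisfies
$0<\nu(U)=\nu'(U)<1$. Then they have an indecomposable coupling
$\pi^\star$ concentrated on $R$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a countable graph.}
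The open set $\{d<p\}$ is a countable union of products
$B_i\times B_i'$ of open boxes. Split the given coupling into countably
many non-zero pieces, each concentrated on one such product. Let $w_i$ be
the mass of the $i$th piece, and let $\nu_i,\nu_i'$ be its normalized
marginals. Then
\[
\pi_0=\sum_i w_i\,\nu_i\otimes\nu_i'
\]
is again a coupling of $\nu,\nu'$ concentrated on $\{d<p\}$. In
particular, $\nu_i(U)\le\nu_i'(U)$ for every upper set $U$.

Draw an edge $i\to j$ if some coupling of $\nu_j$ and $\nu_i'$ gives
positive mass to $R$. For each edge, restrict such a coupling to $R$. This
gives a non-zero measure $\rho_{ij}$ on $R$ with marginals
\begin{equation}
\rho_{ij}^{(1)}\le\nu_j,\qquad \rho_{ij}^{(2)}\le\nu_i' .
\label{eq:edge}
\end{equation}

\emph{Step 2: the graph is strongly connected.}
Suppose that $i\to j$ is not an edge. By (\ref{eq:Strassen}) with
$\Gamma=\R_+^K$, there are closed upper sets $V_n$ with
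$\nu_j(V_n)\ge1-2^{-n}$ and $\nu_i'(V_n)\le2^{-n}$. The upper set
$U_{ij}=\limsup_nV_n$ then satisfies $\nu_j(U_{ij})=1$ and
$\nu_i'(U_{ij})=0$.

If the graph is not strongly connected, there is a non-empty proper set
$I$ of vertices that no edge leaves. Put
$U=\bigcup_{j\notin I}\bigcap_{i\in I}U_{ij}$. For $j\notin I$ we have
$\nu_j(U)=1$, and hence $\nu_j'(U)=1$. For $i\in I$ we have
$\nu_i'(U)=0$, and hence $\nu_i(U)=0$. Thus
$\nu(U)=\nu'(U)=\sum_{j\notin I}w_j\in(0,1)$, contrary to the hypothesis.

\emph{Step 3: moving mass around cycles.}
Fix an edge $i\to j$ and extend it to a closed walk
$i_0\to i_1\to\cdots\to i_N=i_0$ with $i_0=i$ and $i_1=j$. Let $\rho_l$ be
$\rho_{i_{l-1}i_l}$ normalized to mass one, and let $\rho_{N+1}=\rho_1$.
Define
\[
\pi_{ij}=\pi_0+\epsilon\sum_{l=1}^N
\Bigl(\rho_l-\rho_l^{(1)}\otimes\rho_{l+1}^{(2)}\Bigr).
\]
Both marginals of the sum vanish. By (\ref{eq:edge}),
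$\rho_l^{(1)}\otimes\rho_{l+1}^{(2)}$ is at most a constant multiple of
$\nu_{i_l}\otimes\nu_{i_l}'$, and so of $\pi_0$. For small $\epsilon>0$,
therefore, $\pi_{ij}$ is a coupling of $\nu,\nu'$ on $R$ with
$\pi_{ij}\ge\epsilon\rho_1$.

Let $\pi^\star$ be a convex combination of $\pi_0$ and all the $\pi_{ij}$,
with positive weights. Suppose that $\one_S(d)=\one_{S'}(p)$
$\pi^\star$-a.e. Under $\nu_i\otimes\nu_i'$ the two indicators are
independent and equal, so both equal a constant $c_i$. For an edge
$i\to j$ the equality also holds $\rho_{ij}$-a.e., and (\ref{eq:edge})
gives $c_j=c_i$. By Step~2, all the $c_i$ coincide.
\end{proof}

\begin{theorem}\label{thm:pairs}
Probability measures $\nu,\nu'$ on $\R_+^K$ are the laws of $D_n$ and
$P_n$ in an ergodic finite-rate system if and only if
\begin{itemize}
\item[(a)] they have a coupling concentrated on $L$ under which $y$ is
integrable, and
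\item[(b)] no upper set $U$ satisfies $0<\nu(U)=\nu'(U)<1$.
\end{itemize}
\end{theorem}

\begin{proof}
In any finite-rate system, the law of $(D_{n-1},P_n)$ satisfies (a). For
an upper set $U$, both $\one_U(D_{n-1})$ and $\one_U(D_n)$ are at most
$\one_U(P_n)$. If $\nu(U)=\nu'(U)$, the three indicators have the same
mean and are thus a.s.\ equal. Then $\one_U(D_n)$ does not depend on $n$,
and ergodicity gives $\nu(U)\in\{0,1\}$.

Conversely, $L\subset\{d<p\}$, so (a) and (b) give a coupling $\pi^\star$
as in Lemma~\ref{lem:indec}. Divide $\pi^\star$ and the coupling in (a) by
the mean of $y$, and apply Lemma~\ref{lem:glue}.
\end{proof}

\subsection{Attainable AoI distributions and the minimum update rate}

Write $\partial=\sum_k\partial/\partial x_k$. A finite signed measure
$\sigma$ is the \emph{diagonal derivative} of a probability measure $\mu$
on $\R_+^K$ if
\begin{equation}
\int\psi\,\dd\sigma=-\int\partial\psi\,\dd\mu
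\label{eq:sigma}
\end{equation}
for all bounded $C^1$ functions $\psi$ on $\R^K$ with bounded gradient.
If it exists, $\sigma$ is unique, is concentrated on $\R_+^K$, and has
total mass zero. Its positive and negative parts $\sigma^\pm$ then have
the same mass $\lambda_*=\|\sigma\|/2$, where $\|\cdot\|$ is the total
variation norm.

\begin{lemma}\label{lem:occ}
Let $\mu$ have diagonal derivative $\sigma$. Let $\kappa$ be a finite
measure on $L$ whose first marginal minus its second marginal is
$\sigma$. Then $\occ(\kappa)=\mu$, and so $\int y\,\dd\kappa=1$.
\end{lemma}

\begin{proof}
For smooth $f$ of compact support, the function
$\psi(x)=\int_0^\infty f(x+u\e)\dd u$ is admissible in (\ref{eq:sigma}),
and $\partial\psi=-f$. Hence
\[
\int f\,\dd\mu=\int[\psi(d)-\psi(p)]\,\dd\kappa=\int f\,\dd\,\occ(\kappa).
\]
Both measures are finite on bounded sets, so they are equal.
\end{proof}

\begin{theorem}\label{thm:laws}
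A probability measure $\mu$ on $\R_+^K$ is the AoI distribution of an
ergodic finite-rate system if and only if
\begin{itemize}
\item[(a)] $\mu$ has a diagonal derivative $\sigma$, and
\item[(b)] $\sigma(U)<0$ for every upper set $U$ with $0<\mu(U)<1$.
\end{itemize}
In that case, every finite-rate system with AoI distribution $\mu$ has
\[
\lambda^\dag\ \ge\ \lambda_*=\tfrac12\|\sigma\| .
\]
Equality holds if and only if $\lambda^\dag\nu=\sigma^+$ and
$\lambda^\dag\nu'=\sigma^-$, and it is attained by an ergodic system.
\end{theorem}

\begin{proof}
Consider any finite-rate system with AoI distribution $\mu$. Taking
$f=\partial\psi$ in (\ref{eq:Palm}) shows that (a) holds with
\begin{equation}
\sigma=\lambda^\dag(\nu-\nu').
\label{eq:balance}
\end{equation}
Thus $\sigma^+\le\lambda^\dag\nu$ and $\sigma^-\le\lambda^\dag\nu'$, which
gives the rate bound and its equality case.

For an upper set $U$ we have $\nu(U)\le\nu'(U)$, so $\sigma(U)\le0$. If
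$\sigma(U)=0$, the segment from $D_0$ to $P_1$ lies a.s.\ either inside
$U$ or outside it. Then (\ref{eq:Palm}) gives
$\mu(U)=\lambda^\dag\E[Y_1\one_U(D_0)]$, which lies in $(0,1)$ exactly when
$\nu(U)$ does. Consequently, in any finite-rate system, (b) is equivalent
to condition (b) of Theorem~\ref{thm:pairs}. This proves necessity.

Now assume (a) and (b). We have $\lambda_*>0$, since otherwise
Lemma~\ref{lem:occ} would apply with $\kappa=0$. Put
$\nu=\sigma^+/\lambda_*$ and $\nu'=\sigma^-/\lambda_*$. Let $F$ be compact
and non-empty, and let $V=F+\R_+\e$. The Lipschitz function
$\psi_n=(1-n\,\mathrm{dist}(\cdot,V))^+$ is non-decreasing in the
direction $\e$, and so are its mollifications. By (\ref{eq:sigma}),
$\int\psi_n\dd\sigma\le0$. Letting $n\to\infty$ gives
$\nu(F)\le\nu(V)\le\nu'(V)$.

By (\ref{eq:Strassen}), $\nu$ and $\nu'$ have a coupling under which
$p-d\in\R_+\e$. It is concentrated on $L$, because $\nu$ and $\nu'$ are
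mutually singular. Let $\kappa_*$ be $\lambda_*$ times this coupling. By
Lemmas~\ref{lem:occ} and~\ref{lem:glue}, the choice $\kappa=\pi=\kappa_*$
gives a system of rate $\lambda_*$ with distributions $\mu,\nu,\nu'$. The
equivalence above shows that $\nu,\nu'$ satisfy the hypotheses of
Lemma~\ref{lem:indec}. Replacing $\pi$ by $\lambda_*\pi^\star$ makes the
system ergodic.
\end{proof}

\begin{remark}
The proofs show that in Theorems~\ref{thm:pairs} and~\ref{thm:laws},
condition (a) alone is necessary and sufficient if ergodicity is not
required.
\end{remark}

\subsection{Update rates of the individual sources}

Source $k$ is refreshed at rate
$\lambda_k=\lambda^\dag\Pr(D_{k,n}<P_{k,n})$. Let $\Pi(\mu)$ be the set of
measures on $R$ with marginals $\sigma^+$ and $\sigma^-$, and write
$r_k(\pi)=\pi(d_k<p_k)$.

\begin{theorem}\label{thm:rates}
Let $\mu$ satisfy (a) and (b) of Theorem~\ref{thm:laws}.
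\begin{itemize}
\item[(i)] For every finite-rate system with AoI distribution $\mu$, some
$\pi\in\Pi(\mu)$ satisfies $r_k(\pi)\le\lambda_k$ for all $k$.
\item[(ii)] For every $\pi\in\Pi(\mu)$ and $\epsilon>0$, some ergodic
finite-rate system has AoI distribution $\mu$, rate
$\lambda^\dag=\lambda_*$, and $\lambda_k\le r_k(\pi)+\epsilon$ for all $k$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:rates} contains the proof. For prices $c_k\ge0$, the
infimum of $\sum_kc_k\lambda_k$ over ergodic systems with AoI distribution
$\mu$ is therefore the value of the transport problem
\[
\inf_{\pi\in\Pi(\mu)}\int\sum_kc_k\one_{\{d_k<p_k\}}\,\dd\pi .
\]
The next example shows that $\epsilon$ cannot be dropped from (ii).

\begin{example}
Let $\mu$ be uniform on $[0,1]^2$. Then $\sigma^+$ is length measure on
the two sides through the origin, and $\sigma^-$ is length measure on the
other two. If an upper set has $\sigma(U)=0$, its indicator is constant on
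almost every horizontal and vertical section of the square, so
$\mu(U)\in\{0,1\}$. Theorem~\ref{thm:rates} thus applies, and matching
opposite sides gives $r_1=r_2=1$.

No ergodic system with this AoI distribution has
$\lambda_1,\lambda_2\le1$. By the equality case of
Theorem~\ref{thm:laws}, applied to each source and its own updates, both
ages would be sawtooth functions of period one. Their difference modulo
one would then be constant in time and uniformly distributed.
\end{example}

\section{Applications to Single-Source and Single-Server Systems}
\label{sec:applications}

\subsection{Applications to a single source}

Let $K=1$. The upper sets other than $\emptyset$ and $\R$ are the
half-lines $(x,\infty)$ and $[x,\infty)$, and Theorem~\ref{thm:pairs}
becomes an explicit converse of (\ref{eq:IMTT}).

\begin{corollary}\label{cor:pairs}
Distribution functions $D$ and $A_\peak$ on $\R_+$ belong to an ergodic
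finite-rate system if and only if
\begin{itemize}
\item[(i)] $A_\peak(x)\le D(x-)$ for all $x$,
\item[(ii)] $\int_0^\infty(D(x)-A_\peak(x))\,\dd x<\infty$, and
\item[(iii)] no $x$ satisfies $0<D(x)=A_\peak(x)<1$ or
$0<D(x-)=A_\peak(x-)<1$.
\end{itemize}
\end{corollary}

\begin{proof}
Condition (iii) is Theorem~\ref{thm:pairs}~(b), and
Theorem~\ref{thm:pairs}~(a) implies (i) and (ii). Conversely, let $V$ be
uniform on $(0,1)$, and let $d$ and $p$ be the $V$-quantiles of $D$ and
$A_\peak$. By (i) and (ii), $d\le p$ and $\E[p-d]<\infty$. If $d=p=x$, then
$D(x-)\le V\le A_\peak(x)\le D(x-)$, so equality holds throughout. By
(iii), $x$ is an atom of $D$. This leaves only countably many values of
$V$, so $d<p$ a.s.
\end{proof}

For a probability measure $\mu$ on $\R_+$, let
\[
I=\{x:\ \mu((-\infty,x])>0,\ \mu([x,\infty))>0\},
\]
which is the smallest interval of full measure. With $|B|$ denoting
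Lebesgue measure, consider the following condition.
\begin{itemize}
\item[(P)] For each compact interval $I'\subset I$ there is $c>0$ such
that $\mu(B)\ge c|B|$ for all Borel sets $B\subset I'$.
\end{itemize}
Densities below are functions from $\R$ to $[0,\infty]$.

\begin{theorem}\label{thm:single}
Let $K=1$. A probability measure $\mu$ on $\R_+$ is the AoI distribution of
\begin{itemize}
\item[(i)] an ergodic AoI process if and only if (P) holds;
\item[(ii)] an ergodic packetized AoI process if and only if (P) holds and
$\mu$ has a lower semicontinuous density;
\item[(iii)] an ergodic finite-rate system if and only if (P) holds and
$\mu$ has a density of bounded variation.
\end{itemize}
In (ii), the process can be chosen to have finitely many updates in each
bounded interval. In (iii), the minimum rate is half the total variation
on $\R$ of the right-continuous density.
\end{theorem}

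Appendix~\ref{app:single} contains the proof. The theorem justifies
Example~\ref{ex:MM1}, since $xe^{-x}$ has total variation $2/e$. In
Example~\ref{ex:densities}, the first density has bounded variation but
violates (P) at $x=1$. The second is lower semicontinuous and satisfies
(P), but is unbounded. The class in (i) is strictly larger than that in
(ii), because it contains distributions with atoms.

\begin{remark}
Every ergodic finite-rate system with $K=1$ is a first-come first-served
single-server queue with stationary ergodic input. Take arrival times
$\alpha_n=\beta_n-D_n$ and service times
$H_n=\beta_n-\max(\alpha_n,\beta_{n-1})$, so that $0\le H_n\le Y_n$.
Corollary~\ref{cor:pairs} and Theorem~\ref{thm:single}~(iii) are thus
realized by G/G/1 queues. The input need not be independent, and traffic
intensity one is not excluded.
\end{remark}

\subsection{Applications to sources sharing a single server}

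In the general single-server model of \cite{Jiang}, each update refreshes
exactly one source. The lower bound in Theorem~\ref{thm:rates}~(i) applies
to such systems. For the following distributions it remains sharp.

\begin{theorem}\label{thm:server}
Let $K\ge2$. Suppose that $\mu$ has a density $a$ that is continuous on
$\R^K$, positive and $C^1$ on $(0,\infty)^K$, and zero elsewhere, and that
$\partial a$ is integrable. Then $\mu$ satisfies (a) and (b) of
Theorem~\ref{thm:laws}. For every $\pi\in\Pi(\mu)$ and $\epsilon>0$, there
is an ergodic finite-rate system with AoI distribution $\mu$ in which each
update refreshes exactly one source and $\lambda_k\le r_k(\pi)+\epsilon$
for all $k$.
\end{theorem}

Appendix~\ref{app:server} contains the proof.

\section{Conclusion}\label{sec:conclusion}

We extended the formula of \cite{Inoue} to stationary AoI processes of
arbitrary update rate and determined its range. For ergodic finite-rate
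systems that allow simultaneous updates, a joint AoI distribution is
attainable exactly when its diagonal derivative is a finite signed measure
that is negative on every upper set of probability strictly between zero
and one. The same derivative determines the update rates needed. For one
source, the characterization also covers infinite rates and streaming.

For several sources, we have not characterized the distributions
attainable at infinite rate, and we have treated one-source updates only
under the assumptions of Theorem~\ref{thm:server}. The systems we construct
generally have dependent delays, so the distributions attainable in
GI/GI/1 queues are a separate question.

\appendix

\section{Proof of Theorem \ref{thm:rates}}\label{app:rates}

For (ii), take $\kappa_*$ and $\pi^\star$ from the proof of
Theorem~\ref{thm:laws}, and choose $\delta\in(0,1)$ with
$\delta\lambda_*\le\epsilon$. The measure
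$(1-\delta)\pi+\delta\lambda_*\pi^\star$ belongs to $\Pi(\mu)$ and is
indecomposable. Apply Lemma~\ref{lem:glue} to it and $\kappa_*$.

For (i), we decompose a flow into paths; see \cite{Gabrielli} for this idea
on countable ordered sets. Let $\gamma$ be $\lambda^\dag$ times the law of
$(D_n,P_n)$. By (\ref{eq:balance}), its marginals are
$\gamma_1=\sigma^++\tau$ and $\gamma_2=\sigma^-+\tau$ for a finite measure
$\tau\ge0$. Let $Q(p,\cdot)$ be the conditional law of $d$ given $p$, so
that $\gamma_2Q=\gamma_1$. Put $s=\dd\sigma^+/\dd\gamma_1\in[0,1]$.

Start a particle according to the finite measure $\sigma^-$. At each step,
move it by $Q$, and stop it at its new position $x$ with probability
$s(x)$. The positions of the particles still running after $j$ steps have
measure $m_j$, where
\[
m_0=\sigma^-,\qquad m_{j+1}=(1-s)\,(m_jQ).
\]
If $\sum_{j\le n}m_j\le\gamma_2$, then
$\sum_{j\le n+1}m_j\le\sigma^-+(1-s)\gamma_1=\gamma_2$. By induction,
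$m:=\sum_jm_j\le\gamma_2$. In particular, the mass of $m_j$ tends to zero,
so almost every particle stops.

The final position has measure $s\,(mQ)\le s\gamma_1=\sigma^+$. Both sides
have mass $\lambda_*$, so they are equal. Every step is downward, and hence
the joint measure $\pi$ of the final and initial positions belongs to
$\Pi(\mu)$. These positions differ in coordinate $k$ only if some step
changes that coordinate. Therefore
\[
r_k(\pi)\le\int Q(p,\{d:d_k<p_k\})\,m(\dd p)\le\gamma(d_k<p_k)=\lambda_k .
\]

\section{Proof of Theorem \ref{thm:single}}\label{app:single}

\subsection{Necessity in (i) and (ii)}

Let $x<x'$ belong to $I$. The events $\{A_0\le x\}$ and $\{A_0\ge x'\}$
have positive probability. By ergodicity, there is $T>0$ with
$q:=\Pr(A_0\le x,\,A_T\ge x')>0$. Apply (\ref{eq:path}) with $\zeta=\eta$
and $f=\one_B$, where $B\subset[x,x']$. The first two terms on the right
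are non-negative, so $\int_0^T\one_B(A_t)\dd t\ge|B|$ on this event. Taking
expectations gives $T\mu(B)\ge q|B|$, which is (P).

In the packetized case, Theorem~\ref{thm:formula} gives the density
$J(d<x<p)$. It is lower semicontinuous by Fatou's lemma.

\subsection{Sufficiency in (i) and (ii)}

A point mass is realized by a constant process. Otherwise, write $I$ as the
union of compact intervals $I_1\subset I_2\subset\cdots$, where
$I_n=[l_n,l_n']$ and $l_1<l_1'$. Let $c_n\le1$ be a constant in (P) for
$I_n$, and put
\[
w_n=2^{-n}c_n,\qquad w=\sum_nw_n,\qquad b=\sum_nw_n\one_{I_n}.
\]
Then $\tilde\mu=\mu-b(x)\dd x$ is a non-negative measure. We will write it
as $\sum_n\mu_n$, with $\mu_n$ concentrated on $I_n$.

The process consists of independent, identically distributed cycles. A
cycle has type $n$ with probability $w_n/w$. In such a cycle the age rises
from $l_n$ to $l_n'$ at slope one, interrupted by a detour whose mean
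occupation measure is $\mu_n/w_n$. The jump to the next cycle is downward,
because $l_m<l_n'$ for all $m,n$. The mean occupation measure of a cycle is
\[
\sum_n\frac{w_n}{w}\Bigl(\one_{I_n}(x)\,\dd x+\frac{\mu_n}{w_n}\Bigr)
=\frac{\mu}{w}.
\]
The cycles have positive length with mean $1/w$. The stationary version of
this regenerative process is therefore ergodic and has distribution $\mu$.
It remains to construct the detours. None is needed when $\mu_n=0$.

For (i), let $\mu_n$ be the restriction of $\tilde\mu$ to
$I_n\setminus I_{n-1}$, with $I_0=\emptyset$. Choose a level with law
$\mu_n/\|\mu_n\|$, and hold the age at that level for time $\|\mu_n\|/w_n$.
During this time $\eta$ increases at slope one.

For (ii), let $a$ be a lower semicontinuous density of $\mu$. The interval
$I$ is open, since $\mu$ has no atoms. The function $b$ is bounded and upper
semicontinuous, as a uniform limit of such functions. Thus $(a-b)^+$ is a
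lower semicontinuous density of $\tilde\mu$. On each open dyadic interval
$G$ of length $2^{-m}$, set $s_m=\inf_G(a-b)^+$ if $\overline G\subset I$,
and $s_m=0$ otherwise. Then $s_m$ increases to $(a-b)^+$ almost everywhere.
Summing the increments gives
\[
(a-b)^+=\sum_i v_i\one_{G_i}\quad\mbox{a.e.},
\]
with $v_i\in(0,\infty)$ and bounded intervals $G_i$ whose closures lie
in $I$.

Assign each $i$ to one $n$ with $\overline{G_i}\subset I_n$, and let $\mu_n$
have as density the sum of the terms assigned to $n$. In a cycle of type
$n$, choose one of its indices $i$, with probabilities $\theta_i>0$. On
reaching the left end of $G_i$, perform a Poisson number of loops with mean
$v_i/(w_n\theta_i)$. A loop rises through $G_i$ at slope one and jumps back
to its left end. This detour has mean occupation measure $\mu_n/w_n$. The
process is packetized, and each cycle contains finitely many updates.

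\subsection{Proof of (iii)}

For $K=1$, the diagonal derivative exists exactly when $\mu$ has a density
of bounded variation. The right-continuous version $a$ then satisfies
\[
a(x)=-\sigma((x,\infty)),\qquad a(x-)=-\sigma([x,\infty)),
\]
and its total variation is $\|\sigma\|$. Condition (b) of
Theorem~\ref{thm:laws} says that $\min(a(x),a(x-))>0$ on the open interval
$I$. This minimum is lower semicontinuous and equals $a$ almost everywhere,
so its positivity implies (P). Conversely, (P) makes both one-sided limits
of $a$ positive on $I$. Theorem~\ref{thm:laws} now gives (iii) and the
minimum rate.

\section{Proof of Theorem \ref{thm:server}}\label{app:server}

\subsection{The conditions of Theorem \ref{thm:laws}}

Write points of $(0,\infty)^K$ as $z+u\e$, where $z$ is on the boundary of
the orthant and $u>0$. Lebesgue measure becomes $\dd z\,\dd u$. Call the
set of points with a given $z$ a \emph{ray}. On almost every ray, $a$ and
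$\partial a$ are integrable, so $a$ tends to zero at both ends.
Integration by parts gives $\sigma=\partial a(x)\,\dd x$.

A non-empty upper set $U$ meets each ray in a half-line, starting at some
$u_U(z)\in[0,\infty)$. Hence
$-\sigma(U)=\int a(z+u_U(z)\e)\,\dd z$. This vanishes only if $u_U=0$ a.e.,
in which case $\mu(U)=1$. Both conditions of Theorem~\ref{thm:laws} follow.

\subsection{Splitting the updates}

For $M\subset\{1,\ldots,K\}$, let $R_M$ be the set of $(d,p)\in R$ with
$\{k:d_k<p_k\}=M$. Call a measure on $R$ \emph{regular} if, on each $R_M$,
it has a density in the coordinates $(d_M,p_M,d_{M^c})$.

A finite measure on $R$ with absolutely continuous marginals can be replaced
by a regular one with the same marginals and the same mass on each $R_M$.
To see this, split its restriction to $R_M$ into countably many pieces, on
each of which $(d_M,p_M)$ lies in a product of boxes contained in
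$\{d_M<p_M\}$. In each piece, make $d_M$ and $p_M$ conditionally independent
given $d_{M^c}=p_{M^c}$, keeping their conditional laws. These conditional
laws have densities, so the result is regular.

Apply this replacement to $\pi$, and also to the measures $\rho_{ij}$ in the
proof of Lemma~\ref{lem:indec} for $\sigma^\pm/\lambda_*$. That proof uses
only that $\rho_{ij}$ is non-zero, is concentrated on $R$, and satisfies
(\ref{eq:edge}). Since $\pi_0$ is regular, so is the resulting $\pi^\star$.
Mixing as in Appendix~\ref{app:rates}, we obtain a regular indecomposable
$\bar\pi\in\Pi(\mu)$ with $r_k(\bar\pi)\le r_k(\pi)+\epsilon$. Its marginals
are mutually singular, so $\bar\pi(R_\emptyset)=0$.

For $(d,p)\in R_M$, lower the coordinates in $M$ one at a time, in order of
their indices. This gives points $p=x^0,x^1,\ldots,x^{|M|}=d$. Define
\[
\gamma=\int\sum_{j=1}^{|M|}\delta_{(x^j,\,x^{j-1})}\,\dd\bar\pi .
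\]
This finite measure is concentrated on pairs in $R$ that differ in exactly
one coordinate, and $\gamma(d_k<p_k)=r_k(\bar\pi)$. By regularity, its
marginals have densities $g_1$ and $g_2$. The intermediate points contribute
equally to both, so $g_1-g_2=\partial a$ a.e.

\subsection{The motion between updates}

We use a level-dependent jump rate, as in Markovian growth-collapse models
\cite{Boxma}. Fix a ray on which $a,g_1,g_2$ are integrable and
$g_1-g_2=\partial a$ a.e.; almost every ray qualifies. Regard these
functions as functions of $u$. The ratio $h=g_2/a$ is locally integrable on
$(0,\infty)$, and $\dd a/\dd u=g_1-ha$ with $a(0+)=0$. Solving this linear
equation gives
\[
a(v)=\int_0^v g_1(u)\exp\Bigl(-\int_u^vh\Bigr)\dd u .
\]
Consider the density
\[
g_1(u)\,h(v)\exp\Bigl(-\int_u^vh\Bigr),\qquad 0<u<v .
\]
Its second marginal is $ha=g_2$, and its first marginal is at most $g_1$.
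Since $\int g_1=\int g_2$ on the ray, the first marginal equals $g_1$.
Integrating over the rays gives a measure $\kappa$ on $L$ with the same
marginals as $\gamma$.

By Lemmas~\ref{lem:occ} and~\ref{lem:glue}, the pair $(\kappa,\gamma)$
defines a system with AoI distribution $\mu$ and rates
$\lambda_k=r_k(\bar\pi)$, in which each update refreshes one source.

\subsection{Ergodicity}

Suppose that $\one_S(d)=\one_{S'}(p)$ $(\kappa+\gamma)$-a.e. On almost every
ray, this equality holds for $g_1(u)g_2(v)\dd u\,\dd v$-almost all $u<v$.
For every $t>0$, both $\int_0^tg_1$ and $\int_t^\infty g_2$ are at least
$a(t)>0$. Hence $\one_S$ is $g_1$-a.e.\ constant on $(0,t)$, and
$\one_{S'}$ equals the same constant $g_2$-a.e.\ on $(t,\infty)$. This
constant does not depend on $t$.

Let $W$ be the union of the rays on which $\int\one_Sg_1\,\dd u>0$. Then
$\one_S=\one_W$ $g_1$-a.e.\ and $\one_{S'}=\one_W$ $g_2$-a.e. It follows
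that $\one_W(d)=\one_W(p)$ $\gamma$-a.e. Following the chain
$x^0,\ldots,x^{|M|}$ shows that this also holds $\bar\pi$-a.e. Since
$\bar\pi$ is indecomposable, $\one_W$ is $\sigma^+$-a.e.\ constant. The
density $(\partial a)^+$ of $\sigma^+$ has positive integral on every ray,
so $\one_W$ is Lebesgue-a.e.\ constant on the orthant. Thus $\kappa+\gamma$
is indecomposable, and the system is ergodic by Lemma~\ref{lem:glue}.

\end{document}
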